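# A Short Proof of the Achievable Secure Rate of Finite-Input Gaussian Intersymbol Interference Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider intersymbol interference wiretap channels (ISI-WTCs) with a finite input alphabet, finite memory, and white Gaussian noise. Nouri, Asvadi, Chen, and Vontobel showed that, for a stationary Markov input, every rate below the difference between the information rates of the two receivers is achievable securely. Their proof invokes an information-spectrum coding theorem and builds a block i.i.d. input in order to apply it. We give a short, self-contained proof that needs neither step and uses no law of large numbers or ergodic theorem. Each transmitted word is hidden among Poisson-distributed decoys whose density is allowed to depend on the word. As a result, only the fluctuations of the Gaussian noise have to be controlled. The same argument shows that the error probability and the unnormalized information leakage can be made to decay exponentially.

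**Index Terms.** Intersymbol interference (ISI), wiretap channel, Markov source, secure rate, strong secrecy, random coding.

## I. Introduction

### A. Motivation

In an ISI-WTC, the signal sent by Alice reaches Bob and an eavesdropper, Eve, through two different linear filters with additive noise. A suitably shaped input can exploit the mismatch between the filters, even if Eve's channel has the larger capacity. Nouri *et al.* [1] quantified this by assigning a secure rate $R_{\mathrm s}(\mathbf Q)$ to each Markov source $\mathbf Q$. Their main theorem [1, Prop. 1] states that all smaller rates are achievable.¹

This theorem gives operational meaning to the constrained secrecy capacity, which is the objective of the algorithm in [1] and the benchmark for the codes in [2]. It is therefore useful to have a proof that can be read in full in about two pages.

¹ Numbering refers to the journal version of [1].

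### B. Background, Related Works, and Contributions

The proof in [1, App. B] starts from a coding theorem for general wiretap channels [3, Lemma 2] (see also [4]). That theorem is expressed through limits in probability of information densities. To evaluate these limits, the input is cut into independent blocks separated by zeros, and the strong law of large numbers is applied. The information carried by the block boundaries is then bounded, and the block size is sent to infinity in a second limit.

Short proofs of the underlying coding theorem are known. Hou and Kramer [5, Eq. (23)] bound the leakage by one application of Jensen's inequality. Lomnitz and Feder [6] derive reliability from Markov's inequality. Li and Anantharam [7] obtain one-shot wiretap bounds from Poisson codebooks. Our Lemma 1 borrows from all three. However, the wiretap codes in [5] and [7] spend one fixed amount of randomness on confusing Eve. To reach $R_{\mathrm s}(\mathbf Q)$ with them, one must still show that each information density concentrates around a single number, which is the purpose of the blocks in [1].

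Two further ingredients are known. First, for a *fixed* input word, the information density of a Gaussian channel concentrates around a word-dependent mean. Polyanskiy and Verdú [8, Sec. III] use this fact, with word-dependent thresholds going back to Augustin, to prove converses. Second, at an optimal input distribution, the difference between Bob's mean and Eve's mean is the same for all words in the support. This is the usual Kuhn–Tucker condition (see, e.g., [9, Lemma 2]).

The contributions of this paper are the following.

- We prove a one-shot bound, for finite input sets, in which the amount of randomization is a function of the transmitted word. We have not found this form in the literature.
- We combine it with the two facts above. This proves [1, Prop. 1] by working directly at the length of the code, with no spectral limits, blocks, boundary estimates, or second limit.
- For the same channels and rates, the argument gives exponential decay of the error probability and of the leaked mutual information. The statement in [1] gives vanishing error probability and variational distance.

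### C. Paper Organization

Section II states the model and the result. Section III constructs a code for a single use of a vector channel, and Section IV applies it to ISI-WTCs. Section V concludes. Appendix A reproduces the proof of a classical Gaussian inequality. Appendices B and C cover two side points that the main argument does not need.

### D. Notation

Logarithms are natural, $(r)^+\triangleq\max\{r,0\}$, and $\mathbf X_k^n\triangleq(X_k,\ldots,X_n)$. We write $H$, $h$, $I$, and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information, and relative entropy. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1_x$ is the indicator function of the point $x$. PMF stands for probability mass function.

## II. Preliminaries

### A. Channel Model

**Definition 1** (*ISI-WTC*). Let $\mathcal X\subset\mathbb C$ be finite, and let the integer $\nu\ge1$ be at least the memory length of both filters. For inputs $X_t\in\mathcal X$, Bob and Eve observe

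$$
Y_t\triangleq\sum_{k=0}^{\nu}g^{\mathrm B}_kX_{t-k}+N^{\mathrm B}_t,
\qquad
Z_t\triangleq\sum_{k=0}^{\nu}g^{\mathrm E}_kX_{t-k}+N^{\mathrm E}_t,
$$

with fixed and known complex coefficients. The noise samples are independent of each other and of the input. They are circularly symmetric Gaussian, with variances $\sigma_{\mathrm B}^2>0$ and $\sigma_{\mathrm E}^2>0$ per real dimension. □

The state at time $t$ is $S_t\triangleq\mathbf X_{t-\nu+1}^t$. A *Markov source* is an input for which $\{S_t\}$ is a stationary Markov chain. It is described by $\mathbf Q=\{Q_{ij}\}$, where $Q_{ij}\triangleq\Pr(S_{t-1}=i,S_t=j)$, and we set $\mu_i\triangleq\sum_jQ_{ij}$. Sums over $(i,j)$ run over the pairs with $Q_{ij}>0$. Ergodicity will not be needed.

### B. Secure Rate

**Definition 2.** A code of length $n$ and rate $R_{\mathrm s}$ has a message $M$, uniform on a set $\mathcal M$ of size $\lceil e^{nR_{\mathrm s}}\rceil$, a stochastic encoder from $\mathcal M$ to $\mathcal X^n$, and a decoder $\phi:\mathbb C^n\to\mathcal M$. The initial state of the channel is fixed but may be unknown. The rate is *achievable* if there are such codes with

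$$
\Pr\bigl(\phi(\mathbf Y_1^n)\ne M\bigr)\to0,
\qquad
d\bigl(p_{M,\mathbf Z_1^n},\,p_Mp_{\mathbf Z_1^n}\bigr)\to0
\tag{1}
$$

as $n\to\infty$, where $d$ is the $L^1$ distance. □

We measure a code by its *defect*

$$
\varepsilon\triangleq\Pr\bigl(\phi(\mathbf Y_1^n)\ne M\bigr)+I(M;\mathbf Z_1^n).
$$

Pinsker's inequality bounds the distance in (1) by $\sqrt{2I(M;\mathbf Z_1^n)}$. Hence $\varepsilon\to0$ implies (1).

**Definition 3.** Let $\xi(r)\triangleq r\log r$, with $\xi(0)\triangleq 0$. For a Markov source $\mathbf Q$, set

$$
T^{\mathrm B}_{ij}(\mathbf Q)\triangleq\lim_{n\to\infty}\frac1n\sum_{t=1}^n
\mathbb E\left[\frac{\xi\bigl(\Pr(S_{t-1}=i,S_t=j\mid\mathbf Y_1^n)\bigr)}{Q_{ij}}
-\frac{\xi\bigl(\Pr(S_{t-1}=i\mid\mathbf Y_1^n)\bigr)}{\mu_i}\right].
\tag{2}
$$

Define $T^{\mathrm E}_{ij}(\mathbf Q)$ in the same way from $\mathbf Z_1^n$. □

These are the quantities of [1, Eqs. (3), (4)]. The existence of the limits is checked in Appendix B.

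**Proposition 1** (*Main theorem* [1, Prop. 1]). For an ISI-WTC as in Definition 1 and a Markov source $\mathbf Q$, every rate

$$
R_{\mathrm s}<R_{\mathrm s}(\mathbf Q)\triangleq
\Bigl(\sum_{(i,j)}Q_{ij}\bigl(T^{\mathrm B}_{ij}(\mathbf Q)-T^{\mathrm E}_{ij}(\mathbf Q)\bigr)\Bigr)^+
$$

is achievable. Moreover, the codes can be chosen so that $\varepsilon$ decays exponentially in the code length.

*Proof:* See Section IV-B. ∎

## III. One-Shot Secure Coding

In this section, the channel is used once. Its input $X$ ranges over a finite set $\mathcal A$ of words, and its outputs $Y,Z\in\mathbb R^d$ have positive conditional densities. Codes and their defects are defined as above. For an input PMF $p$ and a word $x$ in its support, let

$$
L_{\mathrm B}(x,y)\triangleq\frac{p_{Y|X}(y|x)}{p_Y(y)}=\frac{p_{X|Y}(x|y)}{p(x)},
$$

and define $L_{\mathrm E}(x,z)$ likewise from $Z$.

### A. The Random Code

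**Lemma 1** (*Word-dependent randomization*). Let $p$ be a positive PMF on $\mathcal A$, let $K:\mathcal A\to[1,\infty)$ be any function, and let $0<\rho\le1$. For every finite message set $\mathcal M$, there is a code with

$$
\varepsilon\le
\mathbb E\left[\Bigl(\frac{2|\mathcal M|K(X)}{L_{\mathrm B}(X,Y)}\Bigr)^{\rho}\right]
+\frac1\rho\,\mathbb E\left[\Bigl(\frac{L_{\mathrm E}(X,Z)}{K(X)}\Bigr)^{\rho}\right],
\tag{3}
$$

where $X\sim p$ on the right-hand side.

*Proof:* For each message $m$, draw a word $X_m\sim p$. For each $m$ and $x$, draw a Poisson number $W_m(x)$ of decoy copies of $x$, with mean $K(x)p(x)$. All draws are independent of each other and of $M$. The codebook $C=(C_m)_{m\in\mathcal M}$ records only the total counts

$$
C_m\triangleq\mathbf 1_{X_m}+W_m .
$$

To send $m$, Alice samples from the conditional distribution of $X_m$ given $C_m$. When averaging over $C$, we may therefore take the transmitted word to be $X=X_M$.

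Give a count vector $c$ the score

$$
\Lambda_{\mathrm B}(c,y)\triangleq\sum_x c(x)\,\frac{L_{\mathrm B}(x,y)}{K(x)},
$$

and define $\Lambda_{\mathrm E}(c,z)$ likewise. Since $\sum_xp(x)L_{\mathrm B}(x,y)=\sum_xp(x)L_{\mathrm E}(x,z)=1$ and $K\ge1$, we have, for fixed $y$ and $z$,

$$
\mathbb E\,\Lambda_{\mathrm B}(C_m,y)\le2,
\qquad
\mathbb E\,\Lambda_{\mathrm E}(W_m,z)=1.
\tag{4}
$$

*Reliability.* Bob picks a message $m$ that maximizes $\Lambda_{\mathrm B}(C_m,Y)$. Condition on $(M,X,Y)$. The true message scores at least $L_{\mathrm B}(X,Y)/K(X)$, while every other message has mean score at most $2$ by (4). By Markov's inequality and the union bound, the conditional error probability is at most

$$
\min\bigl\{1,\ 2|\mathcal M|K(X)/L_{\mathrm B}(X,Y)\bigr\}.
$$

Since $\min\{1,r\}\le r^\rho$, this gives the first term of (3).

*Secrecy.* Let $q$ be the PMF of $W_m$. The formula for the Poisson probabilities gives

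$$
\Pr(C_M=c\mid X=x)=q(c-\mathbf 1_x)=q(c)\,\frac{c(x)}{K(x)p(x)}.
$$

Given $X$, the variables $C_M$ and $Z$ are independent. Averaging over $p_{X|Z}(x|z)=p(x)L_{\mathrm E}(x,z)$ thus yields

$$
\Pr(C_M=c\mid Z=z)=q(c)\,\Lambda_{\mathrm E}(c,z).
\tag{5}
$$

It follows that

$$
\begin{aligned}
I(M;Z\mid C)\le I(M,C;Z)&=I(C_M;Z)\\
&=\mathbb E\log\Lambda_{\mathrm E}(C_M,Z)-D(p_{C_M}\|q)\\
&\le\mathbb E\log\Bigl(\frac{L_{\mathrm E}(X,Z)}{K(X)}+1\Bigr).
\end{aligned}
$$

The first equality holds because $Z$ depends on $(M,C)$ only through $C_M$, and the second follows from (5). The last step drops the relative entropy and applies Jensen's inequality and (4) to $W_M$, which is independent of $(X,Z)$. Since $\rho\log(1+r)\le\log(1+r^\rho)\le r^\rho$, this gives the second term of (3).

The defect therefore satisfies (3) on average over $C$, and hence for some codebook. ∎

### B. Choosing the Parameters for Gaussian Noise

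For the rest of this section, assume that

$$
Y=u(X)+N^{\mathrm B},\qquad Z=v(X)+N^{\mathrm E},
\tag{6}
$$

where $N^{\mathrm B}$ and $N^{\mathrm E}$ are standard Gaussian vectors in $\mathbb R^d$, independent of $X$, and where the sets $u(\mathcal A)$ and $v(\mathcal A)$ have diameter at most $\Delta$. Let

$$
a_{\mathrm B}(x)\triangleq\mathbb E\bigl[\log L_{\mathrm B}(x,Y)\bigm|X=x\bigr]
=D(p_{Y|X=x}\|p_Y)\ge0,
$$

and define $a_{\mathrm E}(x)$ likewise.

**Lemma 2** (*Concentration for a fixed word*). Under (6), for every input PMF, every $x$ in its support, and every $\lambda\in\mathbb R$,

$$
\mathbb E\bigl[L_{\mathrm B}(x,Y)^\lambda\bigm|X=x\bigr]\le e^{\lambda a_{\mathrm B}(x)+2\lambda^2\Delta^2}.
$$

The analogous bound holds for Eve.

*Proof:* We have $\nabla_y\log L_{\mathrm B}(x,y)=u(x)-\mathbb E[u(X)\mid Y=y]$, which has norm at most $\Delta$. For a standard Gaussian vector $N$ and a smooth function $\psi$ with $\|\nabla\psi\|\le\Delta$, Appendix A shows that

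$$
\mathbb E\,e^{\lambda(\psi(N)-\mathbb E\psi(N))}\le e^{2\lambda^2\Delta^2}.
\tag{7}
$$

Apply this to $\psi(w)=\log L_{\mathrm B}(x,u(x)+w)$. ∎

**Lemma 3** (*Equal advantage for all words*). Under (6), the function $F(p)\triangleq I(X;Y)-I(X;Z)$ attains its maximum $F^*$ over the PMFs on $\mathcal A$. At a maximizer, $a_{\mathrm B}(x)-a_{\mathrm E}(x)=F^*$ for all $x$ in the support.

*Proof:* We have $F=h(Y)-h(Z)$. Uniformly in $p$, the output densities have Gaussian tails and their logarithms grow at most quadratically in absolute value. So $F$ is continuous, has a maximizer, and can be differentiated under the integral sign.

At a maximizer, move mass $\theta$ from $x'$ to $x$, where both words lie in the support. Small $\theta$ of either sign is allowed, so $\mathrm dF/\mathrm d\theta$ vanishes at $\theta=0$. There,

$$
\frac{\mathrm d\,h(Y)}{\mathrm d\theta}
=-\int\bigl(p_{Y|X}(y|x)-p_{Y|X}(y|x')\bigr)\log p_Y(y)\,\mathrm dy
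=a_{\mathrm B}(x)-a_{\mathrm B}(x'),
$$

and similarly for $Z$. Hence $a_{\mathrm B}-a_{\mathrm E}$ is constant on the support. Its mean is $F^*$. ∎

**Proposition 2** (*One-shot bound*). Assume (6). Suppose that $\gamma\ge0$ and that some input PMF satisfies

$$
\log(2|\mathcal M|)+2\gamma\le I(X;Y)-I(X;Z).
$$

Then, for each $0<\rho\le1$, there is a code with $\varepsilon\le(2/\rho)\,e^{-\rho\gamma+2\rho^2\Delta^2}$.

*Proof:* Take $p$ to be a maximizer from Lemma 3, restrict $\mathcal A$ to its support, and set

$$
K(x)\triangleq e^{a_{\mathrm E}(x)+\gamma}\ge1.
$$

Then $2|\mathcal M|K(x)\le e^{F^*+a_{\mathrm E}(x)-\gamma}=e^{a_{\mathrm B}(x)-\gamma}$. By Lemma 2, with $\lambda=-\rho$ for Bob and $\lambda=\rho$ for Eve, both expectations in (3) are at most $e^{-\rho\gamma+2\rho^2\Delta^2}$. ∎

## IV. Achievable Secure Rates

### A. Unconstrained Inputs

For a distribution of $\mathbf X_{-\nu+1}^n$, let

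$$
G_n\triangleq I(\mathbf X_1^n;\mathbf Y_1^n\mid S_0)-I(\mathbf X_1^n;\mathbf Z_1^n\mid S_0).
$$

**Proposition 3.** Consider an ISI-WTC as in Definition 1, and choose any input distribution for each $n$. Every rate $R_{\mathrm s}<(\liminf_{n}G_n/n)^+$ is achievable with exponentially decaying defect.

*Proof:* If $R_{\mathrm s}\le0$, there is only one message and $\varepsilon=0$. Otherwise, fix $\delta>0$ with $R_{\mathrm s}+2\delta<\liminf_nG_n/n$, and let $|\mathcal M|=\lceil e^{(n+\nu)R_{\mathrm s}}\rceil$. For all large $n$,

$$
\log(2|\mathcal M|)+2\delta n\le G_n.
$$

Since $G_n$ is an average over $S_0$, the same inequality holds with $G_n$ replaced by its value conditioned on some state $S_0=s_0$.

Alice first sends the $\nu$ symbols of $s_0$. The next $n$ channel uses, with outputs divided by $\sigma_{\mathrm B}$ and $\sigma_{\mathrm E}$, form a channel (6) with $\mathcal A=\mathcal X^n$, $d=2n$, and $\Delta^2=\beta^2n$, where

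$$
\beta\triangleq\max_{x,x'\in\mathcal X}|x-x'|\cdot
\max\Bigl\{\frac{\sum_k|g_k^{\mathrm B}|}{\sigma_{\mathrm B}},\ \frac{\sum_k|g_k^{\mathrm E}|}{\sigma_{\mathrm E}}\Bigr\}.
$$

Fix $\rho\in(0,1]$ with $4\rho\beta^2\le\delta$. Proposition 2 with $\gamma=\delta n$ gives a code for this channel with

$$
\varepsilon\le(2/\rho)\,e^{-\rho\delta n/2}.
$$

Whatever the initial state of the channel, Eve's outputs during the first $\nu$ symbols are independent of $(M,\mathbf Z_1^n)$, and Bob ignores his. The complete code, of length $n+\nu$ and rate $R_{\mathrm s}$, therefore has the same defect. ∎

### B. Markov Inputs

It remains to identify the rate. This is the standard calculation behind the quantities $T_{ij}$, as in [10] and [1].

*Proof of Proposition 1:* Multiply the $t$-th expectation in (2) by $Q_{ij}$ and sum over $(i,j)$. Since $\sum_jQ_{ij}=\mu_i$, the result is $-H(S_t\mid S_{t-1},\mathbf Y_1^n)$.

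Given $\mathbf Y_1^n=\mathbf y_1^n$, the PMF of $\mathbf S_0^n$ is proportional to

$$
\mu_{s_0}\prod_{t=1}^np(s_t\mid s_{t-1})\,p(y_t\mid s_{t-1},s_t),
$$

so the states still form a Markov chain. The chain rule gives

$$
\sum_{t=1}^nH(S_t\mid S_{t-1},\mathbf Y_1^n)
=H(\mathbf S_1^n\mid S_0,\mathbf Y_1^n)=H(\mathbf X_1^n\mid S_0,\mathbf Y_1^n).
$$

The same holds for Eve. Therefore

$$
\sum_{(i,j)}Q_{ij}\bigl(T^{\mathrm B}_{ij}-T^{\mathrm E}_{ij}\bigr)
=\lim_{n\to\infty}\frac{H(\mathbf X_1^n\mid S_0,\mathbf Z_1^n)-H(\mathbf X_1^n\mid S_0,\mathbf Y_1^n)}{n}
=\lim_{n\to\infty}\frac{G_n}{n},
$$

and Proposition 3 completes the proof. ∎

### C. Discussion

An information density fluctuates because of the noise and because of the choice of the input word. Lemma 2 controls the first effect without reference to the channel memory. The second effect is the one that normally calls for independent blocks or an ergodic theorem, and here it is never estimated. A word that is easier for Eve to recognize is hidden among more decoys, and by Lemma 3 it is easier for Bob by exactly the same amount.

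The argument relies on the Gaussian noise of the model in [1], whereas the block method also applies to other noise distributions. Also, the Markov source serves only to bound $F^*$ from below. The codewords are drawn using a maximizing PMF and need not have Markov statistics, which Definition 2 does not require.

## V. Conclusion

We have reproved the achievability of all rates below $R_{\mathrm s}(\mathbf Q)$ over ISI-WTCs with finite input alphabet, finite memory, and white Gaussian noise. The proof consists of one random-coding bound, one Gaussian inequality, and a first-order optimality condition. It also yields exponentially small error probability and leakage.

## Appendix A: Proof of (7)

This argument is due to Maurey and Pisier [11]. Let $N'$ be an independent copy of $N$, and set

$$
N_\theta\triangleq N\sin\theta+N'\cos\theta,
\qquad
\dot N_\theta\triangleq N\cos\theta-N'\sin\theta.
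$$

For each $\theta$, these are independent standard Gaussian vectors. Moreover, $\psi(N)-\psi(N')=\int_0^{\pi/2}\langle\nabla\psi(N_\theta),\dot N_\theta\rangle\,\mathrm d\theta$. Jensen's inequality, first over $N'$ and then over $\theta$, gives

$$
\mathbb E\,e^{\lambda(\psi(N)-\mathbb E\psi(N))}
\le\frac2\pi\int_0^{\pi/2}\mathbb E\,e^{\frac{\pi\lambda}{2}\langle\nabla\psi(N_\theta),\dot N_\theta\rangle}\,\mathrm d\theta
\le e^{\pi^2\lambda^2\Delta^2/8}.
$$

The last step holds because, given $N_\theta$, the inner product is a centered Gaussian variable of variance at most $\Delta^2$. Finally, $\pi^2/8<2$. ∎

## Appendix B: Existence of the Limits in Definition 3

For $k,l\ge0$, let

$$
b(k,l)\triangleq\mathbb E\,\xi\bigl(\Pr(S_{-1}=i,S_0=j\mid\mathbf Y_{-k}^{l})\bigr)\in[-1/e,0].
$$

Since $\xi$ is convex, the conditional Jensen inequality shows that $b$ is nondecreasing in each argument. Hence $b(k,l)$ converges as $\min\{k,l\}\to\infty$. By stationarity, the first numerator in (2) has mean $b(t-1,n-t)$, so its average over $t$ converges. The second numerator and Eve's quantities are handled in the same way. ∎

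## Appendix C: The Finite-Block Bound of [1]

As an intermediate step, [1, App. B] shows that rates below $(G_\ell-3\nu\log|\mathcal X|)^+/(\ell+2\nu)$ are achievable, for any $\ell\ge1$ and any distribution of $\mathbf X_{-\nu+1}^\ell$. Our proof bypasses this step, but Proposition 3 recovers it with the threshold improved to

$$
\frac{(G_\ell-\nu\log|\mathcal X|)^+}{\ell+\nu}.
$$

To see this, write $G_\ell=H(\mathbf X_1^\ell\mid S_0,\mathbf Z_1^\ell)-H(\mathbf X_1^\ell\mid S_0,\mathbf Y_1^\ell)$. Conditioning also on $S_\ell$ lowers the first entropy by at most $\nu\log|\mathcal X|$ and does not raise the second. So, conditioned on some event $\{S_0=i,S_\ell=j\}$, the difference is at least $G_\ell-\nu\log|\mathcal X|$.

Starting from state $j$, concatenate $\lfloor n/(\ell+\nu)\rfloor$ independent words with this conditional distribution, and pad to length $n$ with a fixed symbol of $\mathcal X$. Every word begins with $i$ and ends with $j$. The noiseless outputs are therefore deterministic in the first $\nu$ positions of each word and in the padding, and elsewhere they depend only on the current word. The mutual informations add up over the words, which gives

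$$
G_n\ge\lfloor n/(\ell+\nu)\rfloor\,(G_\ell-\nu\log|\mathcal X|).
$$

Proposition 3 now applies. ∎

## References

[1] A. Nouri, R. Asvadi, J. Chen, and P. O. Vontobel, "Constrained secrecy capacity of finite-input intersymbol interference wiretap channels," *IEEE Trans. Commun.*, 2023; arXiv:2102.04941.

[2] A. Nouri, R. Asvadi, and J. Chen, "Design and analysis of a concatenated code for intersymbol interference wiretap channels," arXiv:2501.07561, 2025.

[3] M. Bloch and J. N. Laneman, "On the secrecy capacity of arbitrary wiretap channels," in *Proc. 46th Annual Allerton Conf. Commun., Control, and Computing*, 2008, pp. 818–825.

[4] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1562–1575, 2006.

[5] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," arXiv:1311.1411, 2013.

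[6] Y. Lomnitz and M. Feder, "A simpler derivation of the coding theorem," arXiv:1205.1389, 2012.

[7] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[8] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with non-vanishing error probability," arXiv:1309.0141, 2013.

[9] A. Favano, L. Barletta, and A. Dytso, "Amplitude constrained vector Gaussian wiretap channel: Properties of the secrecy-capacity-achieving input distribution," arXiv:2208.03384, 2022.

[10] P. O. Vontobel, A. Kavčić, D. M. Arnold, and H.-A. Loeliger, "A generalization of the Blahut–Arimoto algorithm to finite-state channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 5, pp. 1887–1918, 2008.

[11] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206. Springer, 1986, pp. 167–241.
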